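# EFFICIENCY OF THE HISTOGRAM-TYPE ESTIMATE OF THE RENEWAL FUNCTION: A RESONANCE AT TIMES OF ORDER $l^{2/3}$

Claude

*Autonomous unpublished manuscript*

□ *The histogram-type estimate of Markovich and Krieger approximates the renewal function (rf) by cutting one sample of $l$ interarrival times into disjoint blocks of every length. We determine how much accuracy this shortcut costs at times $T\to\infty$, $T=o(l)$, when the interarrival times have a finite positive variance and sufficiently many terms are summed. The estimate is asymptotically efficient both for $T\ll l^{2/3}$ and for $T\gg l^{2/3}$, but not for $T$ of order $l^{2/3}$. There an independent Gaussian error appears, whose variance is given by an explicit universal series. If all moments are finite, we also find the exact first-order asymptotics of the uniform error on $[0,T]$. The estimate then loses an unbounded factor precisely when $(l/\ln l)^{2/3}\ll T\ll(l\ln l)^{2/3}$. Asymptotic confidence intervals and bands follow.*

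**Keywords** Asymptotic efficiency; Disjoint blocks; Nonparametric estimate; Renewal function.

**Mathematics Subject Classification** 62G05; 62G20; 60K05; 60F05.

## 1. INTRODUCTION

The expected number of failures during a warranty period, or of requests during a planning period, often has to be inferred from a single record of interarrival times. Let $\tau_1,\dots,\tau_l$ be i.i.d. nonnegative random variables (rvs) with distribution function (df) $F$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. With $t_n=\tau_1+\dots+\tau_n$, the quantity to be estimated is the renewal function (rf)

$$H(t)=\sum_{n=1}^\infty \mathbb P\{t_n\le t\}=\sum_{n=1}^\infty F^{*n}(t).\tag{1}$$

Frees[5] estimated each of the first $k$ terms by the proportion of $n$-element subsamples whose sum is at most $t$. We write $H_l(t,k)$ for the sum of these $U$-statistics. Its asymptotic theory at fixed times and on compact intervals is developed in Refs.[5,9]. Grübel and Pitts[8] proved consistency and asymptotic normality on the whole line for the estimate obtained by inserting the empirical df into (1).

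Both estimates are expensive to compute. Markovich and Krieger[11] therefore used only disjoint blocks of adjacent observations:

$$\widetilde H(t)=\widetilde H(t,k,l)=\sum_{n=1}^k\widehat F_n(t),\qquad \widehat F_n(t)=\frac1{l_n}\sum_{i=1}^{l_n}\mathbf 1\{t_n^i\le t\}.\tag{2}$$

Here $l_n=[l/n]$ and $t_n^i=t_{in}-t_{(i-1)n}$. They studied the uniform convergence of (2) by bounding its terms separately, and they compared it with Frees' estimate by simulation at small times. We know of no limit law for (2) at growing times.

We ask at which times the shortcut (2) loses information. Each $\widehat F_n$ uses very few of the available subsamples, so one might expect the loss to grow with $t$. In extreme value statistics, disjoint blocks are known to be no better, and often worse, than sliding blocks (Refs.[3,14]). Ref.[14] also aggregates sliding blocks over many lengths. Those results do not apply to (2), whose error depends on how partitions of *different* lengths are positioned relative to each other.

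The answer is not monotone in the time $T$. Let $T\to\infty$, $T=o(l)$, and let $k$ be large enough. We show that the ratio of the mean squared errors of (2) and of Frees' estimate is $1+\Delta(\lambda)+o(1)$, where $\lambda$ is proportional to $l/T^{3/2}$. The explicit function $\Delta$ is positive and vanishes at both $0$ and $\infty$. Thus the loss is confined to times of order $l^{2/3}$, and we call it a resonance. At a single time it is small. In the uniform metric, for distributions with all moments finite, it changes the rate of convergence.

Section 2 states the results for a single time and for a time interval. Section 3 compares (2) with other estimates and removes the pointwise loss by a simple modification. Section 4 discusses the scope of the results. All proofs are collected in the Appendix.

## 2. THE HISTOGRAM-TYPE ESTIMATE AT LARGE TIMES

Throughout, $F$ is fixed, $0<\sigma^2<\infty$, and $T=T(l)$, $k=k(l)$ satisfy

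$$T\to\infty,\qquad T/l\to0,\qquad 2T/\mu\le k\le l,\qquad k/\ln l\to\infty.\tag{3}$$

The conditions on $k$ make the truncation bias negligible, and $k=[l/2]$ meets them for large $l$. The df $F$ may be lattice. With $\bar\tau=t_l/l$, put

$$s(t)=\frac{\sigma t}{\mu^2\sqrt l},\qquad \lambda(t)=\frac{\sigma}{\mu}\,\frac{l}{(t/\mu)^{3/2}},\qquad Z_l=\frac{\sqrt l\,(\mu-\bar\tau)}{\sigma}.\tag{4}$$

By Theorem 3.1 below, $s(T)^2$ is the optimal asymptotic mean squared error.

The parameter $\lambda$ has a geometric meaning. Let $m=t/\mu$. The terms of (2) that fluctuate appreciably have block lengths within about $(\sigma/\mu)\sqrt m$ of $m$. Two such partitions start together and drift apart by about this amount with each block. At the end of the sample their displacement is about $\lambda(t)$ block lengths. For small $\lambda$ they remain aligned, while for large $\lambda$ they pass through all relative positions many times.

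Define

$$\delta(y)=\sum_{j=1}^\infty\frac{1-e^{-4\pi^2j^2y^2}}{\pi^2j^2\,(1+4\pi^2j^2y^4)},\qquad \Delta(\lambda)=\frac1\lambda\int_0^\lambda\delta(y)\,dy,\tag{5}$$

and set $\Delta(0)=\Delta(\infty)=0$.

**Lemma 2.1.** *The function $\Delta$ is continuous on $[0,\infty]$, and $0<\Delta<1/6$ on $(0,\infty)$. The ratio $\Delta(\lambda)/\lambda$ is decreasing and tends to $1/\sqrt\pi$ as $\lambda\to0$. Moreover, $\lambda\Delta(\lambda)\to\int_0^\infty\delta(y)\,dy\in(0,\infty)$ as $\lambda\to\infty$.*

A rough numerical evaluation, not used in the proofs, gives a maximum of $\Delta$ of about $0.08$ near $\lambda=0.3$.

### 2.1. The Error at a Single Time

**Theorem 2.1.1.** *Let $0<\sigma^2<\infty$ and let (3) hold. Define $R_l$ by $\widetilde H(T)-H(T)=s(T)(Z_l+R_l)$. Then $\mathbb E R_l^2=\Delta(\lambda(T))+o(1)$ and $\mathbb E Z_lR_l\to0$, so that*

$$\mathbb E\big(\widetilde H(T)-H(T)\big)^2=s(T)^2\,\big(1+\Delta(\lambda(T))+o(1)\big).\tag{6}$$

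*If $\lambda(T)\to\lambda_0\in[0,\infty]$, then $(Z_l,R_l)$ converges in distribution to a pair of independent centered normal rvs with variances $1$ and $\Delta(\lambda_0)$.*

Hence the mean squared error is $s(T)^2(1+o(1))$ if and only if $\min\{T/l^{2/3},\,l^{2/3}/T\}\to0$.

### 2.2. The Error on a Time Interval

The leading error $s(t)Z_l$ is linear in $t$. The additional error instead decorrelates over short time lags, so its maximum is much larger than its typical value. The next theorem allows heavy tails such as those of the Weibull and log normal distributions.

**Theorem 2.2.1.** *Let $\sigma^2>0$, let all moments of $\tau_1$ be finite, and let (3) hold. Put $B_l=\sqrt{\Delta(\lambda(T))\ln T}$. Then*

$$\sup_{0\le t\le T}\big|\widetilde H(t)-H(t)\big|=s(T)\,\big(|Z_l|+B_l+o_{\mathbb P}(1+B_l)\big).\tag{7}$$

**Corollary 2.2.1.** *Under the assumptions of Theorem 2.2.1, let*

$$q_l=\min\left\{\frac{T}{(l/\ln l)^{2/3}},\ \frac{(l\ln l)^{2/3}}{T}\right\}.$$

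*The uniform error divided by $s(T)$*

*(a) converges in distribution to the modulus of a standard normal rv if and only if $q_l\to0$;*

*(b) is bounded in probability if and only if $q_l$ is bounded;*

*(c) tends to infinity in probability if and only if $q_l\to\infty$.*

When $\lambda(T)\to0$ and $\lambda(T)\ln T\to\infty$, Lemma 2.1 and (7) give

$$\sup_{0\le t\le T}|\widetilde H(t)-H(t)|=\pi^{-1/4}(\sigma/\mu)^{3/2}(T/\mu)^{1/4}\sqrt{\ln T}\,\big(1+o_{\mathbb P}(1)\big).$$

The leading term does not involve $l$. In this range additional observations do not improve the uniform accuracy to first order. The order $T^{1/4}\sqrt{\ln T}$ is familiar from Bahadur–Kiefer-type results for partial sums and their inverses (Ref.[2]).

Let $\hat s$ and $\hat\lambda$ denote $s(T)$ and $\lambda(T)$ with $\mu,\sigma$ replaced by their sample versions. For $0<\chi<1$, let $z$ be the $(1-\chi/2)$-quantile of the standard normal df.

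**Corollary 2.2.2.** *Under the assumptions of Theorem 2.1.1, the interval*

$$\widetilde H(T)\pm z\,\hat s\sqrt{1+\Delta(\hat\lambda)}$$

*covers $H(T)$ with probability tending to $1-\chi$. Under the assumptions of Theorem 2.2.1, for each $\varepsilon>0$ the band*

$$\widetilde H(t)\pm\hat s\Big(z+(1+\varepsilon)\sqrt{\Delta(\hat\lambda)\ln T}\Big),\qquad 0\le t\le T,$$

*covers $H$ with probability at least $1-\chi-o(1)$.*

The termwise method of Ref.[11] produces a width of order $k^{3/2}l^{-1/2}$, and $k$ must be at least of order $T$. The band above has width of order $Tl^{-1/2}(1+B_l)$, which by (7) is the true order of the error.

## 3. A COMPARISON WITH OTHER ESTIMATES

Let $\widetilde H^\circ$ be the version of (2) in which the sample is permuted uniformly at random, independently for each $n$, before $\widehat F_n$ is computed. It is a sum of randomized incomplete $U$-statistics in the spirit of Ref.[1]. Like (2), it needs $O(kl)$ operations.

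The following theorem justifies the benchmark $s(T)^2$. Its part (b) is a standard application of the van Trees inequality.

**Theorem 3.1.** *Let $0<\sigma^2<\infty$ and let (3) hold.*

*(a) Both $H_l(T,k)$ and $\widetilde H^\circ(T)$ have mean squared error $s(T)^2(1+o(1))$.*

*(b) Let $\mathcal F_{l,r}$ be the set of distributions $F'\ll F$ with $|dF'/dF-1|\le r/\sqrt l$, and let $H_{F'}$ be the rf of $F'$. For any sequence of estimates $\widehat H_l$,*

$$\lim_{r\to\infty}\liminf_{l\to\infty}\sup_{F'\in\mathcal F_{l,r}}s(T)^{-2}\,\mathbb E_{F'}\big(\widehat H_l-H_{F'}(T)\big)^2\ge1.$$

Thus the pointwise resonance is caused by using the same ordering of the sample for all block lengths.

For the uniform metric, recall Lorden's bound (Ref.[10]):

$$-1\le H(t)-t/\mu\le\sigma^2/\mu^2.\tag{8}$$

It shows that the line $t/\bar\tau$ has uniform error $s(T)(|Z_l|+o_{\mathbb P}(1))$ on $[0,T]$ whenever $T/\sqrt l\to\infty$. In case (c) of Corollary 2.2.1, even this line is better than (2) by an unbounded factor.

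## 4. CONCLUSIONS AND DISCUSSION

Under (3) and a finite positive variance, the asymptotic efficiency of the histogram-type estimate relative to Frees' estimate is $1/(1+\Delta(\lambda))$. It always exceeds $6/7$, and it equals one away from the scale $l^{2/3}$. The inexpensive construction of Markovich and Krieger is therefore nearly optimal at any single large time. If all moments are finite, its uniform error has the order $s(T)$ outside a window of logarithmic width around $l^{2/3}$. At $T\asymp l^{2/3}$ it is larger by a factor of order $\sqrt{\ln l}$.

The results are asymptotic, and no simulation is reported. They do not cover fixed $T$, times comparable with $l$, or an infinite variance. We have not determined the weakest moment condition for (7).

## APPENDIX

We rescale time so that $\mu=1$, and put $W_q=t_q-q$ and $D(t)=\widetilde H(t)-H(t)$. The letters $C,c$ denote positive constants that do not depend on $l$ or on the time. We often use $l_n\ge l/(2n)$.

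*Proof of Lemma* 2.1. The series for $\delta$ converges uniformly. For $y>0$ we have $0<\delta(y)<1/6$ and $\delta(y)\le Cy^{-4}$. It remains to show that $\delta(y)/y$ decreases from $2/\sqrt\pi$.

The function $f(y)=y\sum_{j\ge1}e^{-\pi j^2y^2}$ decreases termwise for $y\ge1/2$. By Poisson summation,

$$f(y)=\frac{1-y}2+\sum_{j\ge1}e^{-\pi j^2/y^2}.$$

Hence $f'(y)\le-\frac12+16\pi\sum_jj^2e^{-4\pi j^2}<0$ for $y\le1/2$, and $f(0+)=1/2$. Writing both factors in the terms of (5) as integrals of exponentials, we get

$$\frac{\delta(y)}y=4\int_0^1\!\!\int_0^\infty e^{-u}\,\frac{f(qy)}q\,du\,dr,\qquad q=2\sqrt{\pi(r+uy^2)}.$$

The integrand decreases in $y$. By monotone convergence the limit at $0$ is $\int_0^1(\pi r)^{-1/2}dr=2/\sqrt\pi$. ∎

### A.1. Covariances

Let $\Gamma(x,x',\rho)$ be the covariance of $\mathbf 1\{\xi\le x\}$ and $\mathbf 1\{\xi'\le x'\}$, where $\xi,\xi'$ are jointly standard normal with correlation $\rho\in[0,1]$. By Plackett's identity (Ref.[13]),

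$$\Gamma(x,x',\rho)=\int_0^\rho\varphi_r(x,x')\,dr,$$

where $\varphi_r$ is the standard bivariate normal density with correlation $r$. With $\{\theta\}$ the fractional part, define

$$G(x,x',\theta)=\Gamma(x,x',\{\theta\})+\Gamma(x,x',1-\{\theta\}),\qquad K(x,x',b)=\int_0^1G(x,x',by)\,dy,$$

and $K_\infty(x,x')=K(x,x',1)$.

The function $G$ is symmetric and uniformly Lipschitz in $(x,x')$. In $\theta$ it is even, $1$-periodic and uniformly Hölder of order $1/2$, because $\varphi_r\le(1-r)^{-1/2}$. Also $0\le G\le2\Gamma(x,x',1)\le e^{-\max(x^2,x'^2)/2}$. Since $K$ is an average of $G$ over $[0,b]$, for $0<b\le b'$ we have

$$|K(x,x',b)-K(x,x',b')|\le\frac{b'-b}{b'},\qquad |K(x,x',b)-K_\infty(x,x')|\le\frac1b.\tag{9}$$

**Lemma A.1.** *For $\lambda>0$,*

$$\iint K\big(x,x',\lambda(x-x')\big)\,dx\,dx'=1+\Delta(\lambda),\qquad\iint K_\infty(x,x')\,dx\,dx'=1.$$

*Proof.* The second identity follows from $\iint\Gamma(x,x',\rho)\,dx\,dx'=\rho$.

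Under $\varphi_{1-p}$ the difference $x-x'$ is centered normal with variance $2p$. By symmetry the two terms of $G$ contribute equally, so for $y>0$

$$\iint G\big(x,x',y(x-x')\big)\,dx\,dx'=2\int_0^1\mathbb P\big(\{y\sqrt{2p}\,\xi\}<p\big)\,dp.$$

The fractional part has the density $1+2\sum_{j\ge1}e^{-a_jp}\cos2\pi j\theta$, where $a_j=4\pi^2j^2y^2$. The right-hand side therefore equals

$$1+\sum_{j\ge1}\frac2{\pi j}\int_0^1e^{-a_jp}\sin(2\pi jp)\,dp=1+\sum_{j\ge1}\frac{4(1-e^{-a_j})}{a_j^2+4\pi^2j^2}=1+\delta(y).$$

Now average over $y\in[0,\lambda]$. ∎

Let $d_1$ be the $L^1$-Wasserstein distance, and put

$$e_t=\max_{1\le p\le2t}d_1\Big(\frac{W_p}{\sigma\sqrt t},\,N(0,p/t)\Big).$$

The central limit theorem and the boundedness of second moments give $e_t\to0$. If the third moment is finite, then $e_t=O(t^{-1/2})$, since $d_1(W_p/(\sigma\sqrt p),N(0,1))\le\mathbb E|\tau_1-1|^3/(\sigma^3\sqrt p)$ (Ref.[7]).

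The main part of the error is the sum

$$D_h(u)=\sum_{n\ge1:\ |n-u|\le h}\big(\widehat F_n(u)-F^{*n}(u)\big).$$

**Lemma A.2.** *Let $t$ be sufficiently large, $t\le l/8$, $A\ge1$, $h=A\sigma\sqrt t$ and $\kappa\le1/4$. Suppose that $|u-t|+h\le\kappa t$ and $|u'-t|+h\le\kappa t$. Put*

$$\mathcal E=A^2\big(e_t^{1/4}+\kappa^{1/8}+t/l\big)+e^{-A^2/4}.$$

*Then, with constants depending only on $F$,*

$$\operatorname{var}D_h(u)=s(t)^2\big(1+\Delta(\lambda(t))+O(\mathcal E)\big),\qquad\operatorname{cov}(D_h(u),Z_l)=s(t)\big(1+O(\mathcal E)\big).$$

*If $|u-u'|\ge4h$, then also*

$$\operatorname{cov}(D_h(u),D_h(u'))=s(t)^2\Big(1+O\Big(\mathcal E+\frac{A^2t^2}{l\,|u-u'|}\Big)\Big).$$

*Proof.* Put $w=\sigma\sqrt t$ and $\varepsilon=e_t+\sqrt\kappa$. Take a term $n$ of $D_h(u)$ and a term $n'$ of $D_h(u')$, and let $x=(u-n)/w$, $x'=(u'-n')/w$. By symmetry we may assume $d=n'-n\ge0$. Note that $d\le2\kappa t<n$.

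*Two blocks.* Consider blocks of lengths $n$ and $n'$ with $\rho n$ common indices. Split them into the common part and the two remaining parts. The three centered sums, divided by $w$, are independent. Their variances are $\rho$, $1-\rho$, $1-\rho$, each up to $O(\kappa)$.

Couple each of the three sums optimally with a normal rv. This couples the two normalized block sums $(X,X')$ with a standard normal pair $(\xi,\xi')$ of correlation $\rho$ so that $\mathbb E|X-\xi|+\mathbb E|X'-\xi'|\le C\varepsilon$. Then

$$\mathbb E\big|\mathbf 1\{X\le x\}-\mathbf 1\{\xi\le x\}\big|\le\mathbb P\{|X-\xi|>\sqrt\varepsilon\}+\mathbb P\{|\xi-x|\le\sqrt\varepsilon\}\le C\sqrt\varepsilon,$$

and likewise for $X'$. The two block indicators thus have covariance $\Gamma(x,x',\rho)+O(\sqrt\varepsilon)$. With $\varphi$ the standard normal density, the Cauchy–Schwarz inequality also gives

$$\operatorname{cov}(\widehat F_n(u),Z_l)=-\sqrt{t/l}\;\mathbb E[X;X\le x]=\sqrt{t/l}\,\big(\varphi(x)+O(\varepsilon^{1/4})\big).\tag{10}$$

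*Two partitions.* Let $0\le i<l_{n'}$ and $\theta=\{id/n\}$. The block $(in',(i+1)n']$ meets at most three intervals $(jn,(j+1)n]$. The overlaps divided by $n$ are $1-\theta$, $\theta+O(\kappa)$ and $O(\kappa)$. Except possibly for the last $i$, all these intervals are blocks of $\widehat F_n$. By Hölder continuity,

$$\operatorname{cov}\big(\widehat F_n(u),\widehat F_{n'}(u')\big)=\frac1{l_nl_{n'}}\Big(\sum_{i=0}^{l_{n'}-1}G(x,x',id/n)+O(l_{n'}\sqrt\varepsilon+1)\Big).$$

The step $d/n$ is $O(\kappa)$, so the average of $G$ over $i$ is $K(x,x',l_{n'}d/n)+O(\sqrt\kappa)$. Both $l_n$ and $l_{n'}$ equal $(l/t)(1+O(\kappa+t/l))$. By (9),

$$\operatorname{cov}\big(\widehat F_n(u),\widehat F_{n'}(u')\big)=\frac tl\Big(K\Big(x,x',\frac{l(n'-n)}{t^2}\Big)+O\big(\sqrt\varepsilon+t/l\big)\Big).\tag{11}$$

*Summation.* There are $O(A^2w^2)$ pairs $(n,n')$, and $s(t)^2=w^2t/l$. For $u=u'$ the last argument of $K$ in (11) is $\lambda(t)(x-x')$. We obtain a Riemann sum of mesh $1/w$ over $[-A,A]^2$ for the first integral of Lemma A.1.

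By (9), the integrand oscillates by $O(w^{-1/2})$ on each mesh square outside the strip $|x-x'|\le w^{-1/2}$, uniformly in $\lambda$. The remaining squares have total area $O(Aw^{-1/2})$. The integral outside $[-A,A]^2$ is $O(e^{-A^2/2})$. Since $\kappa\ge\sigma^2/w$, all these errors are $O(\mathcal E)$, which proves the variance formula.

The second formula follows by summing (10). For the third, note that $|n-n'|\ge|u-u'|/2$, replace $K$ by $K_\infty$ using (9), and apply Lemma A.1. ∎

### A.2. Auxiliary Bounds

From now on $w=\sigma\sqrt T$, $s=s(T)=w\sqrt{T/l}$, and $h=Aw\le T$ with $A\ge1$.

Chernoff's bound and the inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, give

$$F^{*n}(T)\le\exp\Big(-\frac{(n-T)^2}{2n\,\mathbb E\tau_1^2}\Big),\qquad n\ge T.\tag{12}$$

Let $\widehat P$ be the empirical measure of $N$ independent observations from a law $P$ on the line. If an interval $I$ has $P(I)\le p\le1/2$, then for $r\ge2$

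$$\mathbb E\sup_{I'\subset I}|\widehat P(I')-P(I')|^r\le C_r\big((p/N)^{r/2}+pN^{1-r}\big),\tag{13}$$

the supremum being over subintervals. Indeed, the quantile transformation reduces this to the uniform empirical df $\widehat U$ on $[0,p]$. One then applies Doob's inequality to the martingale $(\widehat U(y)-y)/(1-y)$ and Rosenthal's inequality to $\widehat U(p)$.

By (3), (12) and (13),

$$\sum_{2T<n\le k}\Big\|\sup_{t\le T}|\widehat F_n(t)-F^{*n}(t)|\Big\|_2+\sum_{n>k}F^{*n}(T)=o(l^{-1/2}).\tag{14}$$

Divide $\{1,\dots,l\}$ into consecutive cells $Q_1,Q_2,\dots$ of length $\lceil2T\rceil$, the last one possibly shorter. There are at most $l/T$ cells. A block of length $n\le2T$ that starts in $Q_a$ lies in $Q_a\cup Q_{a+1}$. The total weight in $\widehat F_n$ of the blocks starting in $Q_a$ is at most

$$\big(\lceil2T\rceil/n+1\big)/l_n\le CT/l.\tag{15}$$

Let $M_a$ be the maximum of $|W_q-W_p|$ over $(p,q]\subset Q_a\cup Q_{a+1}$, and put

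$$\omega_l(A)=\max_a\mathbb E\big[(M_a/w)^2;\,M_a>Aw\big].$$

The rvs $(M_a/w)^2$ are uniformly integrable. To see this, split $\tau_q-1$ into a bounded centered part and a centered part of small variance, and use Doob's inequality in $L^4$ and $L^2$, respectively. Hence $\limsup_l\omega_l(A)\to0$ as $A\to\infty$.

Write $Z_l=\sum_a\zeta_a$, where $\zeta_a$ is the contribution of $Q_a$. Let $Z_{l,A}$ be the centered sum of the rvs $\zeta_a\mathbf 1\{|\zeta_a|\le A\sqrt{T/l}\}$. By independence,

$$\mathbb E(Z_l-Z_{l,A})^2\le\omega_l(A).\tag{16}$$

**Lemma A.3.** *Let $u,u'\le T$, $Y=\big(\beta_1D_h(u)+\beta_2D_h(u')\big)/s+\beta_3Z_{l,A}$ and $b=A\sum_i|\beta_i|$. If $b\sqrt{T/l}$ is sufficiently small, then*

$$\ln\mathbb Ee^Y=\tfrac12\operatorname{var}Y+O\big(b^3\sqrt{T/l}\big).$$

*Proof.* Assign each block to the cell in which it starts. Then $Y=\sum_aY_a$, where $Y_a$ is centered and depends only on the observations in $Q_a\cup Q_{a+1}$. By (15), $|Y_a|\le Cb\sqrt{T/l}$.

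We use the following bound of Féray, Méliot and Nikeghbali (Ref.[4], Chapter 9). If $N$ rvs bounded by $y$ have a dependency graph of maximal degree $d$, then the $r$-th cumulant of their sum is at most $2^{r-1}r^{r-2}N(d+1)^{r-1}y^r$ in modulus.

Here $d\le2$ and $N\le l/T$. The cumulant series therefore converges in a disc of radius greater than one, and its terms with $r\ge3$ contribute at most $(l/T)\sum_{r\ge3}(Cb\sqrt{T/l})^r$. ∎

### A.3. Proofs of the Main Results

*Proof of Theorem* 2.1.1. We first show that

$$\lim_{A\to\infty}\limsup_{l\to\infty}\|D(T)-D_h(T)\|_2/s=0.\tag{17}$$

The terms with $n>2T$ are covered by (14). By (12) and Minkowski's inequality, the terms with $T+h<n\le2T$ contribute at most

$$C\sqrt{T/l}\sum_{n>T+h}e^{-c(n-T)^2/T}\le Cse^{-cA^2}.$$

For the terms with $n<T-h$, group the blocks by starting cell and write $\sum_{n<T-h}(1-\widehat F_n(T))=\sum_aV_a$. A block starting in $Q_a$ can have $t_n^i>T$ only if $T-n<M_a$. By (15),

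$$0\le V_a\le C(T/l)\,M_a\mathbf 1\{M_a>h\}.$$

The $V_a$ are $1$-dependent, so $\operatorname{var}\sum_aV_a\le3\sum_a\mathbb EV_a^2\le Cs^2\omega_l(A)$. This proves (17).

Apply Lemma A.2 with $t=u=T$ and $\kappa=h/T$. For fixed $A$ we have $\mathcal E\to e^{-A^2/4}$. Letting $A\to\infty$ and using (17), we obtain the assertions on second moments.

For fixed $A$, Lemma A.3 shows that every subsequential limit of $(Z_{l,A},D_h(T)/s)$ is centered normal. If $\lambda(T)\to\lambda_0$, then by Lemma A.2 and (16) its variances and covariance differ from $1$, $1+\Delta(\lambda_0)$ and $1$ by amounts that vanish as $A\to\infty$. Together with (16) and (17), this gives the limit law. ∎

*Proof of Theorem* 2.2.1. By the Rosenthal and Doob inequalities, the $p$-th absolute moments of $M_a/w$ and of $W_n/(\sigma\sqrt n)$ are bounded by a constant $c_p$. Let $p=p(T)\to\infty$ so slowly that $c_p\le T$, and take $A=\max\{\ln T,\,T^{1/\sqrt p}\}$. Then $A=T^{o(1)}$, and Markov's inequality gives, for every fixed $r$,

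$$\omega_l(A)+\mathbb P\{M_1>h\}+\sup_n\mathbb P\{|W_n|>A\sigma\sqrt n\}=O(T^{-r}).\tag{18}$$

Put $T_0=T/A^6$ and $v=\Delta(\lambda(T))$. We write "w.h.p." for "with probability tending to one".

*Step 1: localization.* Apply (13) with $r=2$ to the half-lines $(-\infty,n-h)$ and $(n+h,\infty)$. By (18),

$$\sum_{n\le2T}\ \sup_{t:\,|t-n|>h}|\widehat F_n(t)-F^{*n}(t)|=o_{\mathbb P}(s).\tag{19}$$

With (14), this yields $\sup_{t\le T}|D(t)-D_h(t)|=o_{\mathbb P}(s)$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Ref.[12]) gives

$$\mathbb P\Big\{\sup_t|\widehat F_n(t)-F^{*n}(t)|>\sqrt{\ln T/l_n}\Big\}\le2T^{-2}.$$

A union bound over $n\le2T_0$ shows that w.h.p.

$$\sup_{t\le T_0}|D_h(t)|\le3h\sqrt{4T_0\ln T/l}\le6s/A.$$

Thus both $D(t)$ and $s(t)Z_l$ are $o_{\mathbb P}(s)$ uniformly on $[0,T_0]$.

By passing to subsequences, we may treat the cases $T\le l^{9/10}$ and $T>l^{9/10}$ separately. In Steps 2–4 we assume the former, so that $l/T\ge T^{1/9}$, and we fix $\eta\in(0,1/9)$.

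*Step 2: discretization.* Let $\mathcal G\subset[T_0,T]$ be a grid that contains both endpoints, has mesh at most $T^{1/2-\eta}$, and has at most $2T^{1/2+\eta}$ points. Let $T_0/2\le n\le2T$. By the Berry–Esseen theorem, each grid interval has $F^{*n}$-mass at most $T^{-\eta+o(1)}$. Also $l_n\ge T^{1/9}/4$.

By (13), the probability that $\widehat F_n-F^{*n}$ oscillates by more than $T^{-\eta/4}l_n^{-1/2}$ on a given grid interval is at most

$$C_rT^{r\eta/4}\big(T^{-r\eta/2+o(1)}+T^{(1-r/2)/9}\big).$$

For a large fixed $r$ this is $o(T^{-2})$. Hence w.h.p. no such oscillation occurs for any $n$ and any grid interval.

Let $t'$ be the grid point nearest to $t\in[T_0,T]$. Sum the oscillations over $|n-t'|\le2h$, and use (14) and (19) for the other terms. Uniformly in $t$,

$$|D(t)-D_h(t')|\le CAT^{-\eta/4}s+o_{\mathbb P}(s)=o_{\mathbb P}(s).$$

Put $Y(t)=D_h(t)/s-(t/T)Z_{l,A}$. By Step 1, (16) and (18), we obtain

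$$\sup_{t\le T}|D(t)-s(t)Z_l|/s=\max_{t\in\mathcal G}|Y(t)|+o_{\mathbb P}(1).\tag{20}$$

*Step 3: upper bound.* For $t\in[T_0,T]$, apply Lemma A.2 with $u=t$, $\kappa=h/t$, and $A\sqrt{T/t}\in[A,A^4]$ in place of $A$. Then $\mathcal E=O(T^{-c})$. By Lemma 2.1, $\Delta(\lambda(t))\le(T/t)^{3/2}v$. Hence, for large $l$,

$$\operatorname{var}Y(t)=(t/T)^2\Delta(\lambda(t))+O(T^{-c})\le v':=v+\eta/\ln T.$$

Let $\alpha=\sqrt{(\ln T)/v'}=O(\ln T)$. Lemma A.3 gives $\mathbb Ee^{\pm\alpha Y(t)}\le(1+o(1))T^{1/2}$, uniformly in $t$. Therefore

$$\mathbb P\Big\{\max_{\mathcal G}|Y|>(1+2\eta)\sqrt{B_l^2+\eta}\Big\}\le CT^{1/2+\eta}\,T^{1/2}\,T^{-1-2\eta}\to0.$$

As $\eta$ is arbitrary, (20) gives the upper bound in (7). If $B_l\to0$, it also shows that the left-hand side of (20) is $o_{\mathbb P}(1)$, which proves (7) in that case.

*Step 4: lower bound.* Passing to a further subsequence, we may assume $B_l\ge c>0$. Then $\lambda(T)\ge\sqrt\pi\,v\ge c^2/\ln T$. Let

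$$N=[T^{1/2-2\eta}],\qquad u_j=T-jT^{1/2+\eta},\qquad Y_j=Y(u_j),\quad 1\le j\le N.$$

Apply Lemma A.2 with $t=T$ and $\kappa=2T^{-\eta}$. For $i\ne j$,

$$\frac{A^2T^2}{l\,|u_i-u_j|}\le\frac{\sigma A^2T^{-\eta}}{\lambda(T)}\le T^{-\eta+o(1)}.$$

The three formulas of the lemma thus give $\operatorname{var}Y_j=v+O(T^{-c})$ and $\operatorname{cov}(Y_i,Y_j)=O(T^{-c})$, with $c$ depending on $\eta$.

Now put $\alpha=(1-4\eta)\sqrt{(\ln T)/v}=O(\ln T)$. By Lemma A.3, uniformly in $i\ne j$ and $|\beta|,|\beta'|\le2\alpha$,

$$\mathbb Ee^{\beta Y_i+\beta'Y_j}=\exp\big(v(\beta^2+\beta'^2)/2+o(1)\big).\tag{21}$$

We use the classical truncated second moment method. Let

$$V_j=e^{\alpha Y_j-\alpha^2v/2}\,\mathbf 1\{|Y_j-\alpha v|\le\eta\alpha v\}.$$

By (21) with exponents $(1\pm\eta)\alpha$, the truncation removes at most $2e^{-\eta^2\alpha^2v/2+o(1)}=o(1)$ from the expectation. So $\mathbb EV_j=1+o(1)$. Also $\mathbb EV_iV_j\le1+o(1)$ for $i\ne j$, and

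$$\mathbb EV_j^2\le e^{(1/2+\eta)\alpha^2v}\,\mathbb EV_j=O\big(T^{1/2-3\eta+16\eta^3}\big)=o(N).$$

By Chebyshev's inequality, $N^{-1}\sum_jV_j\to1$ in probability. Hence w.h.p.

$$\max_jY_j\ge(1-\eta)\alpha v=(1-\eta)(1-4\eta)B_l.$$

The same argument applies to $-Y_j$. Since $D(u_j)/s=Z_l+Y_j+o_{\mathbb P}(1)$ uniformly in $j$, choosing the extreme whose sign agrees with that of $Z_l$ gives the lower bound in (7).

*Step 5: the case $T>l^{9/10}$.* Here $\lambda(T)\le\sigma l^{-7/20}$, so $B_l\to0$. By Step 1 it suffices to show that $D(t)-s(t)Z_l=o_{\mathbb P}(s)$ uniformly on $[T_0,T]$.

Put $L=l/T$ and $g=\sqrt T\,L^{1/3}\le\sqrt l$. Fourth moments give $\mathbb P\{\max_aM_a>g\}\le CL^{-1/3}\to0$. By (18), w.h.p. we also have $|W_q-W_p|\le A\sigma\sqrt{q-p}$ for all $0\le p<q\le l$. We work on the event where both bounds hold.

Fix $t\in[T_0,T]$. Then $\widehat F_n(t)=1$ for $n\le t-g$ and $\widehat F_n(t)=0$ for $n>t+g$. For $n>2T$ the latter follows by considering a sub-block of length $[2T]$.

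Let $m=[t]$ and $J=[l/(t+g)]$, so that $L/2\le J\le l^{1/10+o(1)}$. Since $gl/T_0^2\to0$, both $l/t-J$ and $l_n-J$ are nonnegative and bounded for $t-g<n\le t+g$. For these $n$,

$$\widehat F_n(t)=\frac1J\sum_{i=1}^J\mathbf 1\{t_n^i\le t\}+O(1/J).$$

Put $\xi_i=W_{im}-W_{(i-1)m}\in[-g,g]$. For $i\le J$ we have $|in-im|\le2Jg$, and therefore

$$|t_n^i-n-\xi_i|\le g':=2A\sigma\sqrt{2Jg}\le l^{3/10+o(1)}.$$

It follows that

$$[t-g]+\#\{n\in(t-g,t+g]:\ t_n^i\le t\}=t-\xi_i+O(g').$$

Averaging over $i$ gives $\widetilde H(t)=t-W_{Jm}/J+O(g'+g/J)$.

Next, $0\le l-Jm\le t+g+J(g+1)\le2T$, so $|W_{Jm}-W_l|\le g$. Moreover, $1/J=t/l+O(J^{-2})$ and $s(t)Z_l=-tW_l/l$. With (8) we conclude that

$$\sup_{T_0\le t\le T}|D(t)-s(t)Z_l|=O\big(l^{3/10+o(1)}+\sqrt T\,L^{-2/3}+|W_l|\,L^{-2}\big).$$

This is $o_{\mathbb P}(s)$, because $s=\sigma\sqrt{T/L}\ge\sigma l^{2/5}$ and $W_l=O_{\mathbb P}(\sqrt{TL})$. ∎

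*Proof of Corollary* 2.2.1. By Lemma 2.1, $\Delta(\lambda)$ lies between two constant multiples of $\min\{\lambda,1/\lambda\}$. For $T\ge\sqrt l$ the quantities $B_l^2$ and $q_l^{3/2}$ are therefore comparable. For $T<\sqrt l$ both are $O(l^{-1/4}\ln l)$. The assertions now follow from (7) and the central limit theorem for $Z_l$. ∎

*Proof of Corollary* 2.2.2. The ratios $\hat s/s(T)$ and $\hat\lambda/\lambda(T)$ tend to one in probability. By Lemma 2.1, $\ln\Delta$ is a uniformly continuous function of $\ln\lambda$. Hence $\Delta(\hat\lambda)/\Delta(\lambda(T))\to1$ in probability as well. Apply Theorems 2.1.1 and 2.2.1 along subsequences on which $\lambda(T)$ and $B_l$ converge in $[0,\infty]$. ∎

*Proof of Theorem* 3.1. (a) Frees' estimate is the conditional expectation of (2) given the order statistics, and $Z_l$ is a function of the order statistics. If $\lambda(T)\to\infty$, then Theorem 2.1.1 and Jensen's inequality give

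$$\|H_l(T,k)-H(T)-sZ_l\|_2=o(s).\tag{22}$$

By passing to subsequences, it remains to prove (22) for bounded $\lambda(T)$, in which case $s\to\infty$. Let $l'=[\min\{T^{5/4},\sqrt{Tl}\}]$. Then $T=o(l')$, $l'=o(l)$ and $l'=o(T^{3/2})$. Form $[l/l']$ disjoint groups of size $l'$, and compute (2) with $l'$ terms in each group.

By Theorem 2.1.1, the $j$-th group estimate is $H(T)+T(1-\bar\tau^{(j)})+\rho_j$, where $\bar\tau^{(j)}$ is the group mean and $\mathbb E\rho_j^2=o(T^2/l')$. The $\rho_j$ are i.i.d., and $\mathbb E\rho_j=O(e^{-cl'})$ by (12). Only $o(l)$ observations are unused, so the average of the group estimates is within $o(s)$ of $H(T)+sZ_l$ in $L^2$.

The conditional expectation of this average given the order statistics is $H_l(T,l')$. By (12), it differs from $H_l(T,k)$ by $O(e^{-cT})$ in $L^2$. This proves (22).

Given the sample, the terms of $\widetilde H^\circ(T)$ are independent, and their sum has mean $H_l(T,k)$. Therefore

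$$\mathbb E\big(\widetilde H^\circ(T)-H_l(T,k)\big)^2\le\sum_{n\le k}\frac{2n}l\,F^{*n}(T)\big(1-F^{*n}(T)\big)=O(T^{3/2}/l)=o(s^2).$$

Here we used Chebyshev's inequality for $n\le2T$ and (12) for $n>2T$.

(b) Let $g$ be a bounded function with $\mathbb Eg(\tau_1)=0$ and $\mathbb Eg(\tau_1)^2=1$. Put $dF_\theta=(1+\theta g)\,dF$ for $|\theta|\le\theta_l=r/(\|g\|_\infty\sqrt l)$. Uniformly in $\theta$, the mean $\mu_\theta$ and the Fisher information $I(\theta)$ tend to one. Define

$$\psi(\theta)=H_{F_\theta}(T),\qquad \nu=\min\{n:t_n>T\},\qquad U_n=\sum_{q\le n}\frac{g(\tau_q)}{1+\theta g(\tau_q)}.$$

Termwise differentiation is justified by (12). With optional stopping it gives

$$\psi'(\theta)=\sum_{n\ge0}\mathbb E_\theta[U_n;\nu>n]=\mathbb E_\theta[\nu U_\nu].$$

Write $\mu_\theta\nu=T+(t_\nu-T)-(t_\nu-\mu_\theta\nu)$. Wald's identities yield

$$\mu_\theta\psi'(\theta)=\mathbb E_\theta[(t_\nu-T)U_\nu]-\mathbb E_\theta\nu\cdot\mathbb E[\tau_1g(\tau_1)].$$

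By (8), $\mathbb E_\theta\nu\sim T$, and so $\mathbb E_\theta U_\nu^2=O(T)$. For every $x>0$ and large $l$,

$$\mathbb E_\theta(t_\nu-T)^2\le\mathbb E_\theta\tau_\nu^2\le x^2+2\,\mathbb E_\theta\nu\cdot\mathbb E[\tau_1^2;\tau_1>x].$$

Hence $\mathbb E_\theta(t_\nu-T)^2=o(T)$, and $\psi'(\theta)=-T\big(\mathbb E[\tau_1g(\tau_1)]+o(1)\big)$ uniformly in $\theta$.

The van Trees inequality (Ref.[6]) with the prior density $\pi_l(\theta)=\theta_l^{-1}\cos^2(\pi\theta/(2\theta_l))$ states that

$$\sup_{|\theta|\le\theta_l}\mathbb E_\theta\big(\widehat H_l-\psi(\theta)\big)^2\ge\frac{\big(\int\psi'\pi_l\,d\theta\big)^2}{l\int I\pi_l\,d\theta+\pi^2/\theta_l^2}.$$

The right-hand side divided by $s^2$ tends to

$$\frac{\big(\mathbb E[\tau_1g(\tau_1)]\big)^2}{\sigma^2\big(1+\pi^2\|g\|_\infty^2/r^2\big)}.$$

Let $r\to\infty$, and then let $g(\tau_1)\to(\tau_1-1)/\sigma$ in $L^2$. ∎
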